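# Optimal Margin Bounds for Self-Consistency Beyond Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency (SC) draws $x$ responses from a large language model (LLM) and returns the candidate they support most. Feng et al. (2025) bound its error by $\exp(-x(m+\epsilon))$, where $m=(\sqrt{p_1}-\sqrt{p_2})^2$ is the margin. Their theorem assumes i.i.d. responses and exact-match votes, and they leave weighted and open-ended aggregation open. We prove an explicit inequality in the same margin for arbitrary scores in $[0,1]$. It covers verifier weights, embedding clusters and similarity-based selection, with infinitely many candidates and non-identical samplers. The inequality is optimal in two senses. For score classes of pseudo-dimension $d$, the minimax error at a fixed margin is $\Theta(x^{2d}(1-m)^x)$. As $m\to0$, the minimax number of samples needed for error $\delta$ is $(1+o(1))\Phi(\log\frac1\delta,d\log\frac1m)/m$, where $\Phi(a,b)=a+b$ for $a\ge b$ and $\Phi(a,b)=\frac12(\sqrt a+\sqrt b)^2$ otherwise. SC attains both limits. We also derive the worst-case dataset scaling law with its exact constant.

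## 1 Introduction

Self-consistency (Wang et al., 2023) improves the reasoning of an LLM by sampling several responses and taking a plurality vote. Let $p_1>p_2$ be the two largest answer probabilities, and suppose that the most likely answer is correct. Theorem 1 of Feng et al. (2025) states that, after $x$ i.i.d. samples,

$$\mathrm{err}(x,q)\le \exp(-x(m+\epsilon)),\qquad m=(\sqrt{p_1}-\sqrt{p_2})^2,\qquad \epsilon=O(\log x/x).\tag{1}$$

Two questions remain. The first is whether the margin still controls the error when votes are weighted by a verifier, or when open-ended responses are compared by similarity. Candidates then overlap and may form a continuum, so the argument for (1), which pools rare answers into one bucket, does not apply. The second is what the margin guarantees by itself. The term $\epsilon$ depends on the number of answers outside the bucket, and the margin does not bound this number.

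We answer both questions, with the following contributions:

1. **A general margin bound:** We extend (1) to arbitrary bounded scores, with explicit constants and the best possible exponent (Theorem 1). For weighted plurality votes we also remove independence.
2. **Matching lower bounds:** We determine the polynomial factor in the minimax error and the leading constant of the minimax sample complexity, over all aggregation rules (Theorem 4).
3. **Dataset scaling:** We determine the largest true dataset error compatible with a power-law margin distribution (Proposition 5).

## 2 Self-Consistency as Score Maximization

**Setup.** Responses $r_1,\dots,r_x$ lie in a countable set $\mathcal R$, such as the set of strings. A *scheme* is a set $\mathcal C$ of candidates with a score $u:\mathcal C\times\mathcal R\to[0,1]$. The *vote* and the *support* of a candidate are

$$S(c)=\sum_{i=1}^x u(c,r_i),\qquad p(c)=\frac1x\sum_{i=1}^x\sigma_i(c),\qquad\text{where }\ \sigma_i(c)=\mathbb E[u(c,r_i)\mid r_1,\dots,r_{i-1}].$$

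Unless stated otherwise, the responses are independent, so $p(c)=\mathbb ES(c)/x$ is deterministic. They may come from different models, prompts or temperatures.

A finite set $R$ of responses makes a set $\mathcal C(R)\subseteq\mathcal C$ of candidates *available*, where $\mathcal C(R)$ is nondecreasing in $R$. By default, $\mathcal C(R)=\mathcal C$. SC returns an available candidate with the largest vote, and we assume that this maximum is attained.

Let $\mathcal W\subseteq\mathcal C$ be a fixed set of wrong candidates. Its *growth function* $G(N)$ is the largest number of distinct binary vectors

$$\big(\mathbf 1\{u(c,y_j)>t_j\}\big)_{j\le N},\qquad c\in\mathcal W\cap\mathcal C(\{y_1,\dots,y_N\}),$$

over all $y_j\in\mathcal R$ and $t_j\in[0,1]$. The *dimension* (pseudo-dimension) of the scheme is the largest $N$ for which all $2^N$ vectors can occur as $c$ ranges over $\mathcal C$. If the dimension is at most $d$, Sauer's lemma (Sauer, 1972) gives $G(N)\le(N+1)^d$, and $G(N)\le(eN/d)^d$ for $N\ge d$.

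There are three main examples.

- **Weighted plurality.** Here $u(c,r)=v(r)\mathbf 1\{\mathrm{ans}(r)=c\}$, with a verifier score $v(r)\in[0,1]$. Ordinary SC is the case $v=1$. The dimension is at most $1$.
- **Embedding clusters.** Candidates are points of $\mathbb R^D$, and $u(c,r)$ is a nonincreasing function of the distance from $c$ to an embedding of $r$. Each condition $u(c,y)>t$ is an affine inequality in $(c,\|c\|^2)$, so the dimension is at most $D+1$.
- **Similarity-based selection.** The candidates are the sampled responses, so $\mathcal C(R)=R$. Then $G(N)\le N$ for every similarity $u$.

**Per-question scaling.** Fix a reference candidate $c^*$, and let $\mathrm{err}(x,q)$ be the probability that some available $c\in\mathcal W$ has $S(c)\ge S(c^*)$. If $c^*$ is always available, this bounds the probability that SC returns a wrong candidate, under any tie-breaking rule.

> **Theorem 1.** Let $0\le p_2<p_1$ and $m=(\sqrt{p_1}-\sqrt{p_2})^2$. Suppose that $p(c^*)\ge p_1$ and that $p(c)\le p_2$ for all $c\in\mathcal W$. For every $x\ge1$, integer $n\ge2$ and $\rho\in(0,1]$,
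> $$\mathrm{err}(x,q)\le G(nx)^\rho\Big(1-\frac{\rho m}{\gamma}\Big)^x,\qquad \gamma=\frac{1+\rho}2+\frac1{n-1}.\tag{2}$$
> Moreover:
>
> (a) If the responses are i.i.d. and all candidates are available, the same expression bounds the probability that a wrong candidate ties or beats $c^*$ at some sample size $x'\ge x$.
>
> (b) For weighted plurality, (2) holds with $nx+1$ in place of $G(nx)$ for arbitrarily dependent responses, provided the conditions on $p$ hold almost surely.

The proof is in Appendix A.1. Two special cases are useful. If there are $K$ wrong candidates, letting $n\to\infty$ gives

$$\mathrm{err}(x,q)\le K^\rho\Big(1-\frac{2\rho}{1+\rho}\,m\Big)^x.\tag{3}$$

For a scheme of dimension at most $d$, taking $\rho=1$ and $n=x\ge2$ gives

$$\mathrm{err}(x,q)\le(x^2+1)^d\Big(1-m+\frac mx\Big)^x.\tag{4}$$

With $d=1$, the right side of (4) is at most $e(x^2+1)e^{-xm}$. This recovers (1) with an $\epsilon$ that does not depend on the answer distribution. For a misaligned question, whose correct answer is not the mode, take $c^*$ to be the mode and $\mathcal W$ to be the correct answer. Then (3) bounds the accuracy by $(1-m)^x$.

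**Open-ended generation.** In similarity-based selection, no particular good candidate needs to appear in the sample. It suffices that good candidates have positive total probability.

> **Proposition 2.** Consider similarity-based selection with i.i.d. responses and any score satisfying $u(c,r)\le u(r,r)$. Suppose that a random response has support at least $p_1$ with probability $\pi>0$. In the notation of Theorem 1, the probability that SC returns a response with support at most $p_2$ is at most
> $$(1-\pi)^x+(n^2x)^\rho(1-\rho m/\gamma)^x.$$

The first term is the probability that no good response is sampled. The similarity does not have to be symmetric, transitive or low-dimensional. The proof is in Appendix A.2.

**Removing $\epsilon$.** If the margin is computed from expected top votes, (1) holds with $\epsilon=0$ and no condition on the scheme.

> **Proposition 3.** For independent responses and fixed nonempty sets $\mathcal G,\mathcal W\subseteq\mathcal C$, let $X=\sup_{c\in\mathcal G}S(c)$ and $Y=\sup_{c\in\mathcal W}S(c)$. If $\mathbb EX\ge\mathbb EY$, then
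> $$\mathbb P[Y\ge X]\le\exp\big(-(\sqrt{\mathbb EX}-\sqrt{\mathbb EY})^2\big).$$

The proof is in Appendix A.3.

**Comparison with prior work.** Bound (1) builds on Aeeneh et al. (2025). For i.i.d. plurality voting, the exact exponent $-\log(1-m)$ is already known (Arnal et al., 2024; Cordero-Encinar and Duncan, 2025). The latter paper proves a union bound over rival answers, which reads $K(1-m)^x$ in terms of $K$ and $m$. This is the plurality case of (3) with $\rho=1$. Bound (4) removes $K$, and choosing $\rho<1$ lowers the sufficient sample size by a factor of up to two.

Theorem 1 in the arXiv version of Arnal et al. (2024) states the upper bound $(1-m)^x$ with no prefactor. A prefactor is needed. Take one answer of probability $0.8$, another $200$ of probability $0.001$, and $x=2$. With uniform tie-breaking the error is $0.2$, whereas $(1-m)^2<0.07$. Theorem 4 shows that the right distribution-free prefactor has order $x^2$.

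For general schemes, relative deviation bounds (Li et al., 2001) imply that $O((d\log\frac1m+\log\frac1\delta)/m)$ samples suffice. We now determine the leading constant.

## 3 Optimal Sample Efficiency

**Assumptions.** In this section responses are i.i.d. with an unknown law $\mu$, and all candidates are available. Let $p^*=\sup_c p(c)$, and call $c$ *$m$-wrong* if $\sqrt{p(c)}\le\sqrt{p^*}-\sqrt m$. In a plurality vote with margin $m$, these are exactly the non-modal answers. Define

$$W_d(x,m)=\sup_{\text{schemes of dimension}\le d}\ \inf_{\text{rules}}\ \sup_\mu\ \mathbb P[\text{the output is }m\text{-wrong}].$$

A rule is any randomized map from $x$ responses to a candidate. It may depend on the scheme and on $m$. Let $x_d(m,\delta)$ be the smallest $x$ with $W_d(x,m)\le\delta$. For $a,b>0$, put

$$\Phi(a,b)=\min_{0<\rho\le1}\frac{(1+\rho)(a+\rho b)}{2\rho}=\begin{cases}a+b,&a\ge b,\\[2pt] \frac12(\sqrt a+\sqrt b)^2,&a\le b.\end{cases}$$

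> **Theorem 4.**
>
> (i) For fixed $d\ge1$ and $m\in(0,1)$, as $x\to\infty$,
> $$W_d(x,m)=\Theta\big(x^{2d}(1-m)^x\big).$$
> (ii) As $m\to0$, uniformly in $d\ge1$ and $\delta\in(0,\frac12]$,
> $$x_d(m,\delta)=\frac{1+o(1)}m\,\Phi\Big(\log\frac1\delta,\ d\log\frac1m\Big).$$
> SC attains both upper bounds on every scheme of dimension at most $d$. For $d=1$, both lower bounds hold for ordinary exact-match answers.

The proof is in Appendix A.4.

By (i), neither the exponent nor the power of $x$ in (4) can be improved, even with another aggregation rule. By (ii), the sample size $\log(1/\delta)/m$ obtained by dropping $\epsilon$ from (1) is correct in the worst case only when $\log(1/\delta)\gg\log(1/m)$. For fixed $\delta$, the answer is $d\log(1/m)/(2m)$, which is half of what $\rho=1$ gives.

The calculation for the upper bound in (ii) also applies to Proposition 2. If $\pi\ge m$, as is always the case for plurality votes, then $(1+o(1))\Phi(\log\frac1\delta,\log\frac1m)/m$ samples suffice for any similarity with $u(c,r)\le u(r,r)$. In the worst case, such open-ended selection therefore costs no more, to first order, than exact-match voting.

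## 4 Scaling Laws on Datasets

**Assumptions.** A dataset $\mathcal D$ is a distribution over questions. Each question has i.i.d. responses, a scheme of dimension at most $d$ with all candidates available, and a set $\mathcal W$ of wrong candidates. Its margin is $m=(\sqrt{p^*}-\sup_{c\in\mathcal W}\sqrt{p(c)})^2$. We assume that, for constants $C,\kappa>0$,

$$\mathbb P_{\mathcal D}[m\le s]\sim Cs^\kappa\qquad(s\to0).\tag{5}$$

Feng et al. (2025) find $\kappa=\frac12$ for natural families of datasets. They model the per-question error by $e^{-xm}$, which leads to a dataset error of order $x^{-\kappa}$. Here $\mathrm{err}(x,\mathcal D)$ denotes the true probability that SC returns a wrong candidate, averaged over $\mathcal D$.

> **Proposition 5.** Under (5), as $x\to\infty$,
> $$\mathrm{err}(x,\mathcal D)\le(1+o(1))\,C\Big(\frac{d\log x}{2x}\Big)^\kappa.$$
> For all $C,\kappa,d$, some dataset satisfying (5) attains equality under uniform tie-breaking.

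The proof is in Appendix A.5. When the number of wrong candidates is bounded, (3) gives $O(x^{-\kappa})$, in agreement with the exponential model. For free-response questions, that model can underestimate the error by a factor of order $(\log x)^\kappa$, and by no more.

**Related work.** Score maximization is also called minimum Bayes risk decoding, and Bertsch et al. (2023) observe that it contains SC. Jain et al. (2024) use similarity-based selection for open-ended outputs, and Ichihara et al. (2025) prove $O(x^{-1/2})$ guarantees for minimum Bayes risk decoding. Recent work on stopping and allocation (Huang et al., 2026; Liu et al., 2026; Ota et al., 2026) concerns categorical answers and is complementary to ours.

Several ideas in our proofs come from elsewhere. A ghost sample of size $x^2$ goes back to Devroye (1982), and Lemma 6 follows the shadow-sample method of Catoni (2007). The fractional moment $\rho$ is the device of Gallager (1968). Indeed, $\Phi$ inverts the reliability function of orthogonal signaling, with $2m$ in the role of capacity. Theorem 1(a) uses reverse submartingales as in Manole and Ramdas (2023). Proposition 3 extends the entropy argument of Boucheron et al. (2000) from one self-bounding function to two.

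## 5 Conclusion and Future Work

The margin controls self-consistency for general bounded scores. One inequality gives the optimal exponent, the optimal polynomial factor and the optimal first-order sample size. These optimality statements are worst-case, and a particular question or scheme can be easier. Our results are theoretical, and we report no experiments. The leading constant for fixed $m$ and growing $d$ is not determined here. It would also be useful to extend Theorem 1(b) to similarity-based selection.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We may assume $p_2>0$. The case $p_2=0$ follows by a limit with $\mathcal W$ fixed. Given $\theta>0$, define $z$ by

$$\frac1{z-1}=\frac1\theta+\frac1{n-1},$$

so that $1<z<n$ and $z-1<\theta$.

A *selection* consists of an event $E$ and a candidate $\hat c$, both determined by the responses, such that on $E$ the candidate $\hat c$ is available and lies in $\mathcal W$. Since $\mathcal R$ is countable, no measurability issue arises. Write $G=G(nx)$ for independent responses, and $G=nx+1$ in case (b).

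> **Lemma 6.** Every selection satisfies
> $$\mathbb E\Big[\mathbf 1_E\prod_{i=1}^x\frac{z^{u(\hat c,r_i)}}{1+\theta\sigma_i(\hat c)}\Big]\le G.$$

*Proof.* First let the responses be independent. For $i\le x$ and $j\le n$, draw $r_{ij}$ from the law of $r_i$ and $t_{ij}$ uniformly from $[0,1]$, all independently. Put

$$b_{ij}(c)=\mathbf 1\{u(c,r_{ij})>t_{ij}\},\qquad h_{ij}(c)=1+\xi\,b_{ij}(c),\qquad \xi=\frac{n\theta}{n-1}.$$

For $J=(j_1,\dots,j_x)\in[n]^x$, let $(E_J,c_J)$ be the selection applied to $(r_{1j_1},\dots,r_{xj_x})$, and set

$$V_J=\mathbf 1_{E_J}\prod_{i=1}^x\frac{h_{ij_i}(c_J)}{\sum_{j=1}^n h_{ij}(c_J)}.$$

Every selected candidate is available from the whole array. The binary matrix $b(c_J)$ therefore takes at most $G$ values as $J$ varies. For a fixed binary matrix, the displayed products sum to $1$ over $[n]^x$. Hence $\sum_JV_J\le G$. Permuting entries within rows preserves the law of the array, so all $V_J$ have the same mean, and

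$$\mathbb E\big[n^xV_{(1,\dots,1)}\big]\le G.$$

Identify $r_{i1}$ with $r_i$ and condition on the first column, which determines $E$ and $\hat c$. The averages $\frac1n\sum_jh_{ij}(\hat c)$ are then independent, with means

$$1+\frac\xi n b_{i1}(\hat c)+\theta\sigma_i(\hat c)\le\Big(1+\frac\xi n b_{i1}(\hat c)\Big)\big(1+\theta\sigma_i(\hat c)\big).$$

We have $(1+\xi)/(1+\xi/n)=z$. Jensen's inequality for $y\mapsto1/y$ therefore gives

$$\mathbb E\Big[\mathbf 1_E\prod_{i=1}^x\frac{z^{b_{i1}(\hat c)}}{1+\theta\sigma_i(\hat c)}\Big]\le G.$$

Given $r_1,\dots,r_x$, the bits $b_{i1}(\hat c)$ are independent with means $u(\hat c,r_i)$. A second application of Jensen's inequality proves the claim.

In case (b), each factor $z^{u(c,r_j)}/(1+\theta\sigma_j(c))$ has conditional mean at most $1$, because $z^u\le1+(z-1)u\le1+\theta u$. If $\hat c$ is not the answer of any response, the product in the lemma is at most $1$. If it first occurs at step $i$, the product is at most

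$$z\prod_{j>i}\frac{z^{u(\mathrm{ans}(r_i),r_j)}}{1+\theta\sigma_j(\mathrm{ans}(r_i))},$$

which has mean at most $z$. Summing over these possibilities gives $1+xz\le G$. ∎

> **Lemma 7.** Let $w_i:\mathcal R\to[0,1]$ satisfy $\bar w_i:=\mathbb E[w_i(r_i)\mid r_1,\dots,r_{i-1}]>0$. Suppose that a selection satisfies $\prod_i(\bar w_i+\rho\theta\sigma_i(\hat c))\le L$ almost surely on $E$, for a constant $L$. Then
> $$\mathbb E\Big[\mathbf 1_E\,z^{\rho S(\hat c)}\prod_{i=1}^xw_i(r_i)\Big]\le G^\rho L.$$

*Proof.* Let $\tilde{\mathbb P}$ have density $\prod_iw_i(r_i)/\bar w_i$. Independent responses remain independent under $\tilde{\mathbb P}$, and the new conditional means satisfy $\tilde\sigma_i(c)\le\sigma_i(c)/\bar w_i$. The number $G$ does not depend on the law of the responses. Lemma 6 thus gives $\tilde{\mathbb E}M\le G$ for

$$M=\mathbf 1_E\,z^{S(\hat c)}\Big/\prod_i\big(1+\theta\tilde\sigma_i(\hat c)\big).$$

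The expectation in the statement equals

$$\tilde{\mathbb E}\Big[M^\rho\prod_i\bar w_i\big(1+\theta\tilde\sigma_i(\hat c)\big)^\rho\Big].$$

Since $(1+y)^\rho\le1+\rho y$, the product is at most $L$ on $E$. Finally, $\tilde{\mathbb E}M^\rho\le G^\rho$ by concavity. ∎

> **Lemma 8.** For $\theta=(\sqrt{p_1}-\sqrt{p_2})/(\gamma\sqrt{p_2})$,
> $$\Lambda:=1-(1-z^{-\rho})p_1+\rho\theta p_2\le1-\rho m/\gamma.$$

*Proof.* Write $z=e^{2s}$. Concavity gives $\tanh(\rho s)\ge\rho\tanh s$, so

$$\frac\rho{1-z^{-\rho}}=\frac{\rho+\rho\coth(\rho s)}2\le\frac{\rho+\coth s}2=\frac{1+\rho}2+\frac1{z-1}=\gamma+\frac1\theta=\frac{\gamma\sqrt{p_1}}{\sqrt{p_1}-\sqrt{p_2}}.$$

Therefore

$$1-\Lambda\ge\frac\rho\gamma\Big[\sqrt{p_1}(\sqrt{p_1}-\sqrt{p_2})-\sqrt{p_2}(\sqrt{p_1}-\sqrt{p_2})\Big]=\frac{\rho m}\gamma.\qquad∎$$

We now prove the theorem. Take this $\theta$ and $w_i(r)=z^{-\rho u(c^*,r)}$. By convexity, $\bar w_i\le1-(1-z^{-\rho})\sigma_i(c^*)$. The AM–GM inequality then gives $\prod_i(\bar w_i+\rho\theta\sigma_i(c))\le\Lambda^x$ for all $c\in\mathcal W$. By Lemma 7, every selection satisfies

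$$\mathbb E\big[\mathbf 1_E\,z^{\rho(S(\hat c)-S(c^*))}\big]\le G^\rho\Lambda^x.\tag{6}$$

Let $E$ be the error event, and let $\hat c$ be an available wrong candidate with $S(\hat c)\ge S(c^*)$. Then (6) and Lemma 8 prove (2) and (b).

For (a), let $S_t$ denote the votes after $t$ responses, and put

$$Y_t=\sup_{c\in\mathcal W}z^{\rho x(S_t(c)-S_t(c^*))/t},\qquad t\ge x.$$

Sample means are reverse martingales in the exchangeable filtration. As a supremum of convex functions of them, $(Y_t)$ is a bounded reverse submartingale. Doob's inequality gives $\mathbb P[\exists t\ge x:Y_t\ge1]\le\mathbb EY_x$. Applying (6) to selections that approach the supremum gives $\mathbb EY_x\le G^\rho\Lambda^x$. ∎

### A.2 Proof of Proposition 2

Let $\mathcal G=\{c:p(c)\ge p_1\}$ and $\mathcal W=\{c:p(c)\le p_2\}$, and keep the notation of Appendix A.1. With probability $(1-\pi)^x$, no response lies in $\mathcal G$.

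Otherwise, let $i$ be the first index with $r_i\in\mathcal G$. Fix $i$ and condition on $r_i=c^*\in\mathcal G$. If SC returns $\hat c\in\mathcal W$, then $\hat c$ is one of the other responses. Since $u(\hat c,c^*)\le u(c^*,c^*)$, it ties or beats $c^*$ on those $x-1$ responses.

Apply Lemma 7 to them, with $G\le nx$ and

$$w_j(r)=z^{-\rho u(c^*,r)}\mathbf 1\{r\notin\mathcal G\}\quad(j<i),\qquad w_j(r)=z^{-\rho u(c^*,r)}\quad(j>i).$$

If $\pi=1$, only $i=1$ occurs, so all the weights we need have positive mean. The indicator lowers $\bar w_j$ by at least $\pi z^{-\rho}$. Summing over $i$, the probability of an error with some response in $\mathcal G$ is at most

$$\pi(nx)^\rho\sum_{i=1}^x(\Lambda-\pi z^{-\rho})^{i-1}\Lambda^{x-i}\le(nxz)^\rho\Lambda^x.$$

The claim follows from $z<n$ and Lemma 8. ∎

### A.3 Proof of Proposition 3

Let $\phi(y)=e^y-y-1$. We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). It states that if $Z$ is a bounded function of independent variables, and $Z_i$ is a bounded function of all but the $i$-th, then

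$$\mathbb E[Ze^Z]-\mathbb E[e^Z]\log\mathbb E[e^Z]\le\sum_i\mathbb E\big[e^Z\phi(Z_i-Z)\big].$$

Define $X_i,Y_i$ like $X,Y$, with response $i$ deleted. Then $0\le X-X_i\le1$. Also $\sum_iX_i\ge(x-1)X$, so $\sum_i(X-X_i)\le X$. The same holds for $Y$.

For $s,t\ge0$, take $Z=sY-tX$ and $Z_i=sY_i-tX_i$. The function $\phi$ is convex and nonnegative, with $\phi(0)=0$. Since $Z_i-Z$ lies between $-s(Y-Y_i)$ and $t(X-X_i)$,

$$\phi(Z_i-Z)\le\phi(-s(Y-Y_i))+\phi(t(X-X_i))\le(Y-Y_i)\phi(-s)+(X-X_i)\phi(t).$$

With $H(s,t)=\log\mathbb Ee^Z$, the inequality becomes

$$(1-e^{-s})\,\partial_sH+(e^t-1)\,\partial_tH\le H.$$

Fix $s_0>0$. For $y\in[0,1]$, let $g(y)=H(s,t)$, where $e^s=1+y(e^{s_0}-1)$ and $e^{-t}=1+y(e^{-s_0}-1)$. The last display reads $yg'(y)\le g(y)$, so $g(y)/y$ is nonincreasing. Hence

$$\log\mathbb P[Y\ge X]\le g(1)\le g'(0)=(e^{s_0}-1)\mathbb EY+(e^{-s_0}-1)\mathbb EX.$$

The infimum over $s_0>0$ is $-(\sqrt{\mathbb EX}-\sqrt{\mathbb EY})^2$. ∎

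### A.4 Proof of Theorem 4

Write $a=\log(1/\delta)$, $\ell=\log(1/m)$, $b=d\ell$ and $\Phi=\Phi(a,b)$. Note that $(a+b)/2\le\Phi\le a+b$.

**Upper bounds.** If any $m$-wrong candidate exists, apply Theorem 1 with $p_2=(\sqrt{p^*}-\sqrt m)^2$ and $p_1\uparrow p^*$. This shows that (2) bounds the probability that SC returns one. For (i), use (4) and $(1-m+m/x)^x\le e^{m/(1-m)}(1-m)^x$.

For (ii), fix $\eta\in(0,1)$ and an integer $n$ with $2/(n-1)\le\eta$. Let $\rho$ attain the minimum defining $\Phi$, and let $x=\lceil(1+\eta)^2\Phi/m\rceil$. For small $m$ we have $d\le x\le5(a+b)/m$, and so

$$\log G(nx)\le b+d\log\frac{5en(a+b)}d\le b+\eta\Phi.$$

The last step is uniform in $d$ and $\delta$, because $(a+b)/d\ge\ell\to\infty$. Since $\gamma\le(1+\eta)(1+\rho)/2$,

$$\frac{x\rho m}\gamma\ge(1+\eta)\frac{2\rho\Phi}{1+\rho}\ge a+\rho b+\rho\eta\Phi.$$

The right side of (2) is therefore at most $e^{-a}=\delta$.

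**The hard scheme.** Let $\mathcal R=[d]\times[K+1]$, $\mathcal C=[K+1]^d$ and $u(c,(j,y))=\mathbf 1\{c_j=y\}$. No candidate covers two different points of one block $\{j\}\times[K+1]$, so the dimension is at most $d$. For $d=1$ this is ordinary plurality voting.

In each block, choose one *heavy* label uniformly and independently. Give it probability $p^*/d$, and give each of the $K$ *light* labels probability $\beta/d$, where $p^*>\beta$ and $p^*+K\beta=1$. A candidate that picks the heavy label in $h$ blocks has $h$ *hits*. Its support is $\beta+(h/d)(p^*-\beta)$.

Given the responses, the heavy labels are independent across blocks. Each label has posterior probability proportional to $(p^*/\beta)^{\text{count}}$. A plurality vote in each block therefore maximizes every posterior hit probability at once. For each $h$, it minimizes the probability of at most $h$ hits among all rules. This remains true when the sample size is an independent Poisson variable. It thus suffices to bound the error of this rule from below.

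**Lower bound in (i).** For large $x$, take

$$K=x^2,\qquad p^*=(\sqrt m+1/x)^2,\qquad \beta=(1-p^*)/x^2.$$

A candidate with no hits is then $m$-wrong.

Consider the event that, in every block, the heavy label and one light label appear exactly twice and all other labels appear at most once. On this event, uniform tie-breaking gives no hits with probability $2^{-d}$.

To compute the probability of the event, choose the positions of the $2d$ pairs, then the $d$ repeated light labels, and then distinct light labels for the remaining positions. Each of the last choices has at least $dx^2-x$ options. The probability is therefore at least

$$\frac{x!}{(x-4d)!\,4^d}\Big(\frac{p^*}d\Big)^{2d}\,x^{2d}\Big(\frac\beta d\Big)^{2d}\Big(\frac{\beta(dx^2-x)}d\Big)^{x-4d}.$$

The first factor is $\Theta(x^{4d})$, and $\beta^{2d}=\Theta(x^{-4d})$. The base of the last power is $(1-p^*)(1-\frac1{dx})=1-m+O(1/x)$. The product is thus $\Theta(x^{2d}(1-m)^x)$.

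**Lower bound in (ii).** Fix $\varepsilon\in(0,\frac12)$ and put $x_0=(1-\varepsilon)^3\Phi/m$. We show that, for small $m$, no rule with at most $x_0$ samples has error at most $\delta$. Choose $\eta\in(0,\frac14)$ such that

$$\frac{(1+\eta)(1+\eta/2)^2}{(1-2\eta)^2}<\frac1{1-\varepsilon}.$$

Take $p^*=(1+\eta)^2\beta$, so that $\beta=1/(K+(1+\eta)^2)$. Let $K$ be the largest integer with $\beta\eta^2(1-2\eta)^2\ge m$. Then

$$\beta\eta^2(1-2\eta)^2=(1+o(1))m,\qquad \log K=\ell+O(1).$$

Here and below, all asymptotic terms are uniform in $d$ and $\delta$. A candidate with at most $\eta d$ hits has support at most $\beta(1+3\eta^2)\le\beta(1+2\eta^2)^2$, so it is $m$-wrong.

Draw a Poisson number of responses with mean $(1+\eta)x_0$. The counts are then independent Poisson variables. Their mean is $\nu=(1+\eta)x_0\beta/d$ for light labels and $\lambda=(1+\eta)^2\nu$ for heavy labels. Put

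$$\alpha=a/d,\qquad \Delta=\lambda-\nu,\qquad \tau=\Delta^2/(2\nu).$$

Since $\Phi=d\,\Phi(\alpha,\ell)$, we have $\nu=\Theta(\alpha+\ell)$. By the choice of $\eta$, for small $m$,

$$\tau=2\eta^2(1+\eta/2)^2\nu\le2(1-\varepsilon)^2\,\Phi(\alpha,\ell).\tag{7}$$

The bound $k!\le e\sqrt k\,(k/e)^k$ and Taylor's theorem give, for $y>0$ and integers $k\ge1$,

$$\mathbb P[\mathrm{Poi}(y)=k]\ge\frac1{e\sqrt k}\exp\Big(-\frac{(k-y)^2}{2\min(k,y)}\Big).$$

For $f\in[\frac12,2]$, set $k=\lceil\nu+f\Delta\rceil$. Then $k-1\ge\nu$ for small $m$, and

$$\omega:=K\,\mathbb P[\mathrm{Poi}(\nu)=k]\ge e^{\ell-f^2\tau-o(\alpha+\ell)},\qquad \mathbb P[\mathrm{Poi}(\lambda)=k-1]\ge e^{-(1-f)^2\tau-o(\alpha+\ell)}.$$

In a given block, some light count reaches $k$ with probability at least $1-e^{-\omega}\ge\frac12\min(1,\omega)$. Let $\psi$ be the probability that some light count in the block strictly exceeds the heavy count. By independence,

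$$-\log\psi\le(1-f)^2\tau+(f^2\tau-\ell)_++o(\alpha+\ell).\tag{8}$$

There are three cases.

1. *Suppose $\alpha\le\varepsilon^2\ell$.* By (7), $\tau\le(1-\varepsilon^2)^2\ell$. Take $f=1+\varepsilon^2$. Then $f^2\tau\le(1-\varepsilon^4)^2\ell$, so $\omega\to\infty$. Also $k\ge\lambda+\varepsilon^2\Delta$ and $\Delta^2/\lambda\to\infty$. By Chebyshev's inequality, the heavy count is below $k$ with probability tending to $1$. Hence $\psi\to1$.
2. *Suppose $\varepsilon^2\ell<\alpha\le\ell$.* Take $f=\sqrt\ell/(\sqrt\alpha+\sqrt\ell)$. By (7), $f^2\tau\le\ell$ and $(1-f)^2\tau\le(1-\varepsilon)^2\alpha$. So (8) gives $-\log\psi\le(1-\varepsilon)^2\alpha+o(\alpha)$.
3. *Suppose $\alpha>\ell$.* Take $f=\frac12$. By (7) and (8), $-\log\psi\le\max(\tau/4,\ \tau/2-\ell)+o(\alpha)\le(1-\varepsilon)^2\alpha+o(\alpha)$.

In case 1, the expected number of hits is $o(d)$. By Markov's inequality, there are at most $\eta d$ hits with probability at least $\frac34\ge\frac32\delta$. In cases 2 and 3, $\alpha\to\infty$, so $\psi\ge2e^{-\alpha}$ for small $m$. There are then no hits with probability at least $\psi^d\ge2\delta$. In every case, each rule has error at least $\frac32\delta$ in the Poisson model.

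A rule that uses at most $x_0$ samples can be run in the Poisson model, unless the Poisson sample size falls below $x_0$. By the Chernoff bound, this has probability at most $e^{-c_\eta x_0}$ for some $c_\eta>0$. Since $x_0\ge(1-\varepsilon)^3a/(2m)$, this probability tends to $0$ and is at most $\delta^3\le\delta/4$ for small $m$. The rule therefore has error greater than $\delta$, averaged over the heavy labels, and hence for some choice of them. As $\varepsilon$ was arbitrary, (ii) follows. ∎

### A.5 Proof of Proposition 5

**Upper bound.** Fix $\varepsilon>0$ and let $s_x=(1+\varepsilon)d\log x/(2x)$. Choose $\rho$ small and $n$ large, so that $2\gamma<1+\varepsilon$. By Theorem 1, a question with margin $m>s_x$ has error at most

$$(nx+1)^{\rho d}e^{-\rho xm/\gamma}=O(x^{-\zeta})\,e^{-\rho x(m-s_x)/\gamma},\qquad \zeta=\rho d\Big(\frac{1+\varepsilon}{2\gamma}-1\Big)>0.$$

By (5), $\mathbb P_{\mathcal D}[m\le s]=O(s^\kappa)$ uniformly in $s>0$. Splitting $(s_x,\infty)$ into intervals of length $1/x$, these questions contribute at most

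$$O(x^{-\zeta})\sum_{j\ge0}e^{-\rho j/\gamma}\Big(s_x+\frac{j+1}x\Big)^\kappa=o(s_x^\kappa).$$

The remaining questions have total mass $(1+o(1))Cs_x^\kappa$. Letting $\varepsilon\to0$ proves the bound.

**Equality.** Use the construction from the lower bound in Theorem 4(ii), with $\delta=\frac12$ and $d$ fixed. Declare the candidates with no hits to be wrong. For small $m$, the margin of this question is $\beta\eta^2\in[m,m/(1-\varepsilon)]$, and case 1 applies. Since $\psi^d\to1$, SC errs with probability $1-o(1)$, uniformly over

$$x\le(1-\varepsilon)^3\,\frac{d\log(1/m)}{2m}.$$

By symmetry of uniform tie-breaking, this holds for every fixed choice of heavy labels.

Now let $\varepsilon=\varepsilon(m)$ tend to $0$ slowly enough. We obtain questions $q_m$ with margin $(1+o(1))m$, on which SC errs with probability $1-o(1)$ for all $x\le(1-o(1))\,d\log(1/m)/(2m)$.

Draw $m$ from a law satisfying (5). Use $q_m$ when $m$ is small, and any fixed question of positive margin otherwise. The resulting dataset satisfies (5). For each fixed $\varepsilon'>0$, all $q_m$ with $m\le(1-\varepsilon')d\log x/(2x)$ have error $1-o(1)$ as $x\to\infty$. Their total mass is $(1+o(1))C\big((1-\varepsilon')d\log x/(2x)\big)^\kappa$. Letting $\varepsilon'\to0$ completes the proof. ∎
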